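# Optimal Quadratic Performance of Linear Secondary Frequency Controllers under Communication Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the $\mathcal H_2$ cost of reserves can be made by a linear time-invariant controller that acts on frequency measurements, is subject to communication latency, and must dispatch a uniform load step within time $T$. We consider linearized swing networks with bounded heterogeneous parameters, communication along every line, and doubling volume growth. For large $T$, the optimum is given by an explicit formula with relative error $O(T^{-1/4})$, uniformly in the number of buses. Each generator contributes in inverse proportion to the space-time volume of the measurements that can reach it in time $T$. Measurement noise is covered when damping and load noise are uniform. The main step is to show that signalling through the grid gains nothing to leading order. On a planar lattice the optimal cost per bus decays as $T^{-3}$, against $T^{-2}\log T$ for distributed averaging with a fixed averaging rate.

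For arbitrary topologies with uniform bus parameters and a fixed positive settling tolerance, we also give a lower bound for controllers with bounded frequency excursions, and a controller that uses no line data. The two match up to constant factors in the cost and in $T$ if nodal susceptances and line latencies are bounded, or if measurement noise is at least comparable to load noise.

## I. Introduction

A mismatch between generation and demand moves the frequency of an AC grid away from its nominal value. Droop control arrests the deviation. Secondary control then removes it by activating reserves, preferably in the cheapest proportions, and this task is known as the *optimal frequency regulation problem* (OFRP). A controller cannot tell at once whether a deviation reflects a lasting change in load or a passing fluctuation. Fast controllers therefore spend reserves on noise, and communication reduces this waste by pooling measurements.

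Poolla, Simpson-Porco, Monshizadeh and Dörfler [1] measured the waste by the $\mathcal H_2$ norm from load noise to reserve cost. For uniform parameters they analyzed gather-and-broadcast control [2], distributed averaging [3], and primal-dual control [4]. The broadcast cost does not depend on the number of buses, the feed-forward primal-dual cost is proportional to it, and distributed averaging approaches the broadcast cost as its averaging gain tends to infinity. All three analyses assume instantaneous communication.

Other performance limits also concern prescribed controller structures. They include static local feedback on lattices [5], distributed integral control with noisy measurements [6], [7], leaky integrators [8], and delayed static feedback [9]. Optimization over *all* linear controllers with a given delay pattern is convex when messages travel at least as fast as physical effects, a case of quadratic invariance [10]–[12]. The swing equations violate this condition, since a disturbance affects every bus immediately. Generators can thus use their power outputs to signal ahead of the communication network, the difficulty exposed by Witsenhausen [13].

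Two questions remain: (1) what is the best performance of any linear secondary controller when communication takes time, and (2) can it be approached without a model of the network?

Our contributions are the following. In Section III we answer the first question, including the leading constant, for networks with bounded parameters and doubling volume growth in the limit of long settling times. The closest antecedent of the formula is in static gossip, where the average over a ball is the benchmark for all algorithms [14]. There is no plant in that setting, and the lower bound follows from locality alone. In Section IV we assume uniform bus parameters and drop the growth condition. We prove bounds up to constants and answer the second question at that accuracy. Section V compares the optimum with the controllers of [1].

## II. Power Network Modeling and $\mathcal H_2$ Norms

### A. Network and Controller Modeling

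Consider a connected network of $n$ buses with susceptances $a_{jl}=a_{lj}\ge0$ and Laplacian $L$. Starting from rest, the angles $\theta$, frequency deviations $\omega$ and measurements $y$ obey
$$\dot\theta=\omega,\qquad M\dot\omega=-L\theta-D\omega+P+p,\qquad y=\omega+\nu. \tag{1}$$
Here $M=\operatorname{diag}(m_i)\succ0$, $D=\operatorname{diag}(d_i)\succ0$, $P$ is the load disturbance, $p$ is the reserve power, and $\nu$ is the measurement error.

Put $Y(s)=Ms+D+L/s$. The map $G=Y^{-1}$ from $P+p$ to $\omega$ is exponentially stable, with $G(0)=\mathbf 1\mathbf 1^\top/\sum_i d_i$. By the energy balance, its $L^2$ gain on any interval $[0,t]$ is at most $1/\min_i d_i$.

The OFRP is to minimize $\frac12p^\top Kp$ subject to $\mathbf 1^\top(P+p)=0$, where $K=\operatorname{diag}(k_i)\succ0$. Its solution is
$$p_{\rm opt}=-\frac{\mathbf 1^\top P}{n}\,g,\qquad g_i=\frac{n\,k_i^{-1}}{\sum_jk_j^{-1}} .$$

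A message between buses $i$ and $j$ takes time $\delta_{ij}\in[0,\infty)$. The latencies are symmetric, vanish for $i=j$, and satisfy the triangle inequality. Write
$$\mathcal B_i(r)=\{j:\delta_{ij}\le r\},\qquad V_i(r)=|\mathcal B_i(r)| .$$

A controller is *admissible* if it is a convolution $p=-Cy$ in which each $C_{ij}$ is a locally finite signed measure supported in $[\delta_{ij},\infty)$. Its order and gains are unrestricted, and it may depend on the entire model. It *solves the OFRP* if the closed-loop impulse responses from $(P,\nu)$ to $(\omega,p)$ have finite total variation, and $(\omega,p)\to(0,p_{\rm opt})$ for every constant $P$ when $\nu=0$.

### B. Performance in the $\mathcal H_2$ Norm

Let $P=B\eta_1$ and $\nu=\sigma\eta_2$, where $B=\operatorname{diag}(b_i)\succ0$, $\sigma\ge0$, and $\eta=(\eta_1,\eta_2)$ is unit white noise. Let $v_i\in[0,\infty]$ be the squared $\mathcal H_2$ norm from $\eta$ to $p_i$. The performance is
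$$J=\sum_ik_iv_i=\lim_{t\to\infty}\mathbb E[p^\top Kp].$$
For $\sigma=0$ this is the measure used in [1].

The costs computed in [1] tend to zero as the controllers are slowed down, so any comparison must fix a speed. Let $(p^\circ,\omega^\circ)$ be the response to the uniform step $P=\mathbf 1$, $\nu=0$, and fix a tolerance $\varepsilon\in[0,\frac12]$. A controller *settles in time $T$* if, for every $i$,
$$|p_i^\circ(t)|\le3g_i\quad(t\ge0),\qquad |p_i^\circ(t)+g_i|\le\varepsilon g_i\quad(t\ge T). \tag{2}$$
We denote by $J^\star(T)$ the infimum of $J$ over admissible controllers that solve the OFRP and settle in time $T$.

## III. Best Achievable Performance for Optimal Frequency Regulation

Throughout this section $\kappa\ge1$ is fixed.

**Assumption 1 (Bounded Parameters).** All $m_i,d_i,k_i,b_i$ lie in $[1/\kappa,\kappa]$, $\sigma\le\kappa$, and $\sum_la_{jl}\le\kappa$ for all $j$. If $\sigma>0$, then $b_i=b$ and $d_i=d$ for all $i$.

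**Assumption 2 (Communication along Lines).** If $a_{jl}>0$, then $\delta_{jl}\le1$.

**Assumption 3 (Volume Doubling).** $V_i(2r)\le\kappa V_i(r)$ for all $i$ and all $r\ge1$.

Assumption 2 sets the unit of time and allows additional communication links. Assumption 3 holds for lattices of any fixed dimension with unit latency per line. It also holds for instantaneous communication. Define
$$\beta_j^2=b_j^2+\sigma^2d_j^2,\qquad U_i(T)=\sum_{j=1}^n\frac{(T-\delta_{ij})_+}{\beta_j^2}.$$
By time $T$, bus $i$ can have received a record of length $(T-\delta_{ij})_+$ from bus $j$. Thus $U_i(T)$ is the volume of its past communication cone, weighted by inverse noise intensity.

**Theorem III.1 (Optimal Performance).** *Under Assumptions 1–3 there are constants $c,T_0$, depending only on $\kappa$, such that for all $T\ge T_0$,*
$$(1-cT^{-1/2})\,\Phi(T)\le J^\star(T)\le(1+cT^{-1/4})\,\Phi(T),$$
*where*
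$$\Phi(T)=(1-\varepsilon)^2\sum_{i=1}^n\frac{k_ig_i^2}{U_i(T)} . \tag{3}$$

All proofs are collected in the Appendix. The upper bound is attained by an explicit controller built from two finite impulse response filters. The lower bound follows from a statement that does not require optimal dispatch.

**Proposition III.2 (Cost of a Response).** *Under Assumptions 1–3 and for $T\ge T_0$, every admissible controller with $|p_i^\circ|\le3g_i$ on $[0,T]$ for all $i$ satisfies*
$$J\ge(1-cT^{-1/2})\sum_{i=1}^n\frac{k_i\,p_i^\circ(T)^2}{U_i(T)} . \tag{4}$$

Neither the inertias nor the susceptances appear in (3). For $\sigma=0$, the bound $J\ge\Phi(T)$ holds by the Cauchy–Schwarz inequality for feed-forward controllers that receive the exact loads with latencies $\delta_{ij}$ and satisfy (2). Frequency feedback therefore does asymptotically as well as exact load measurement. Its ability to signal through the grid brings no further gain to leading order.

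One may ask only that the *total* imbalance be reduced, that is, $\sum_ip_i^\circ(T)\le-(1-\varepsilon)n$, while keeping the overshoot bound. The sum in (4) is then at least $(1-\varepsilon)^2n^2/\sum_i(U_i/k_i)$. This equals $\Phi(T)$ when all $U_i$ agree, as on a uniform torus.

## IV. Performance on Arbitrary Topologies

We now drop Assumptions 1–3 and assume the following instead.

**Assumption 4 (Uniform Bus Parameters).** $M=mI$, $D=dI$, $K=kI$ and $B=bI$.

The relevant quantity is
$$N(r)=\sum_{i=1}^n\frac1{V_i(r)}\ \ge1,$$
known in graph theory as a Caro–Wei sum. It is an effective number of control areas of radius $r$. Under Assumptions 1–3, $\Phi(T)$ is comparable to $N(T)/T$.

### A. $\mathcal H_2$ Performance Limits

**Theorem IV.1 (General Lower Bound).** *Let Assumption 4 hold. Suppose that an admissible controller settles in time $T$ and that $d|\omega_i^\circ(t)|\le2$ for all $i,t$. Then, with an absolute constant $c_0>0$:*

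*(i) **Measurement Noise:** for every electrical network,*
$$J\ge c_0\,k\sigma^2d^2\,N(4T)/T ;$$

*(ii) **Load Noise:** if $h,\bar a>0$ are such that $\delta_{jl}\le h$ on every line and $\sum_la_{jl}\le\bar a$ at every bus, then*
$$J\ge c_0\,kb^2\,N\big(4T+2h+2\bar ahT/d\big)/T .$$

The frequency condition allows twice the deviation that occurs without secondary control. Part (i) holds however stiff the lines are.

### B. $\mathcal H_2$ Performance without Line Data

The optimal controller of Section III uses $M$, $D$ and $L$. To avoid line and inertia data we need local averaging matrices that are doubly stochastic, which averages over balls generally are not.

**Proposition IV.2 (Local Averaging Matrices).** *For every $r>0$ there is a doubly stochastic matrix $A$, depending only on the latencies, with $A_{ij}=0$ for $\delta_{ij}>3r$ and $\|A\|_F^2\le24N(r)$.*

For $\varepsilon\in(0,\frac12]$ set
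$$\tau=\frac T{\ln(2/\varepsilon)},\quad\alpha=\frac\varepsilon{4\tau},\quad\rho=\frac{\varepsilon\tau}{60},\quad\Delta=\rho+2\max_{i,j}\delta_{ij},\quad\zeta=\frac\rho\Delta .$$
Take $A$ from Proposition IV.2 with $r=\rho/6$, let $\Pi=\mathbf 1\mathbf 1^\top/n$, and define
$$C(s)=\frac d\tau\left(\frac{e^{-\rho s}}{s+\alpha}\,AA^\top+\frac{\zeta e^{-\Delta s}}{s}\,\Pi\right). \tag{5}$$
The first term is a leaky integrator [8] driven by a regional average of the frequency. The second is a single slow gather-and-broadcast integrator [2], which removes the remaining error.

**Theorem IV.3 (Regional Averaging Performance).** *The controller (5) is admissible. If $K=kI$, it solves the OFRP on every connected network with $M\succ0$ and $D\succeq dI$. If Assumption 4 holds and $m/d\le\rho$, then it settles in time $T$, satisfies $d|\omega_i^\circ|\le2$, and achieves*
$$J\le c_\varepsilon\,k(b^2+\sigma^2d^2)\,N(\rho/6)/T,$$
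*where $c_\varepsilon$ depends only on $\varepsilon$.*

Suppose that $T\ge m/d$, and that either $h/T$ and $\bar ah/d$ are bounded or $b/(\sigma d)$ is bounded. Since $N$ is non-increasing, any controller covered by Theorem IV.1 can then be replaced by (5) at the price of a constant factor in settling time and in cost. Under Assumptions 1–4 and for large $T$, doubling shows that (5) is within a constant factor of $J^\star(T)$ at the same settling time.

## V. Discussion

Consider a $q$-dimensional torus with identical lines, uniform bus parameters, unit latency per line, and side length greater than $2T$. Then $U_i(T)\sim2^qT^{q+1}/((q+1)!\,\beta_i^2)$, and Theorem III.1 gives
$$\frac{J^\star(T)}n\sim\frac{(q+1)!}{2^q}\,\frac{(1-\varepsilon)^2k(b^2+\sigma^2d^2)}{T^{q+1}}\qquad(T\to\infty).$$

Table I compares this with the formulae of [1] for $\sigma=0$ and fixed $\varepsilon>0$. For those controllers the settling time is asymptotically proportional to the gain parameter $\tau$ of [1]. We hold their averaging rate $\gamma/\tau$ fixed. The distributed averaging formula in [1] is then of order $T^{-1}\sum_i(1+T\lambda_i)^{-1}$, where $\lambda_i$ are the eigenvalues of $L$.

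**Table I.** Order of the cost per bus for large $T$, after letting $n\to\infty$.

| Dimension | Feed-forward primal-dual | Distributed averaging | Optimum, and controller (5) |
|---|---|---|---|
| $q=1$ | $T^{-1}$ | $T^{-3/2}$ | $T^{-2}$ |
| $q=2$ | $T^{-1}$ | $T^{-2}\log T$ | $T^{-3}$ |
| $q\ge3$ | $T^{-1}$ | $T^{-2}$ | $T^{-q-1}$ |

Both established distributed schemes miss the optimum by a power of $T$, although their entries are computed without any latency.

With instantaneous communication and $\sigma=0$, formula (3) becomes $(1-\varepsilon)^2kb^2/T$. The broadcast cost from [1] is asymptotic to $kb^2\ln(1/\varepsilon)/(2T)$. At a 5% tolerance, broadcast control is therefore asymptotically within a factor $1.66$ of the best linear controller.

Latency removes this independence of size. On the torus, $TJ^\star(T)$ is of order $1+n/T^q$, so the broadcast order $1/T$ requires a settling time at least comparable to the communication diameter. On any bounded-degree graph with unit latency per line and bounded susceptances, Theorem IV.1 gives a cost at least linear in $n$ for fixed $T$. The sub-linear scaling suggested in [1] for distributed averaging is thus unavailable on such graphs to every controller covered by that theorem.

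## VI. Conclusions

For swing networks satisfying Assumptions 1–3, the least reserve cost of linear frequency feedback at a long settling time is determined by the volumes of the communication cones. For uniform bus parameters, regional averaging combined with one slow central integrator attains the same order without line data.

Several questions remain. Our speed requirement concerns a uniform load step. Other constant disturbances are dispatched optimally in the limit, but we have not optimized how quickly. We have not determined the leading constant when measurement noise is combined with heterogeneous damping or load noise. The constants in the error terms are not optimized, and nonlinear devices such as deadbands lie outside the analysis.

## References

[1] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

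[2] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," arXiv:1605.09560, 2016.

[3] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, 2013.

[4] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182, 2018.

[5] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[6] H. Flamme, E. Tegling, and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893, 2017.

[7] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187, 2018.

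[8] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332, 2017.

[9] L. Ballotta, M. R. Jovanović, and L. Schenato, "Can decentralized control outperform centralized? The role of communication latency," arXiv:2109.00359, 2021.

[10] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems & Control Letters*, vol. 54, 2005.

[11] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[12] A. Lamperski and J. C. Doyle, "The $\mathcal H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724, 2013.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

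[14] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531, 2018.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[16] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, vol. 21, 1982.

## Appendix

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a signal or the norm of an operator. Products of vector signals are componentwise. In the proofs for Section III, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\kappa$. Assumptions 1 and 3 give
$$R\,V_i(R)\lesssim U_i(R)\lesssim R\,V_i(R)\qquad(R\ge2). \tag{6}$$

### Proof of Proposition III.2

Assume $J<\infty$ and work on $[0,T]$. Put
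$$\|(P,\nu)\|_*^2=\|B^{-1}P\|^2+\sigma^{-2}\|\nu\|^2 .$$
If $\sigma=0$, we require $\nu=0$ and omit the last term. By Cauchy–Schwarz, the closed-loop response to any bounded input satisfies
$$|p_j(t)|\le\sqrt{v_j}\,\|(P,\nu)\|_*\qquad(t\le T). \tag{7}$$

Fix $i$. We construct an input of squared norm close to $U_i(T)$ that bus $i$ cannot distinguish from the uniform step by time $T$. Let
$$z_j(t)=t+\delta_{ij}-T,\qquad \Omega=\{(j,t):z_j(t)\le0\},$$
and let $\chi$ be the indicator of the complement of $\Omega$. By the triangle inequality, $C$ maps signals that vanish on $\Omega$ to signals that vanish on $\Omega$.

*Step 1: Decay of physical influence across the cone.* Let $\mu=1/(34\kappa^6)$ and $\|x\|_\mu=\|e^{-\mu z}x\|$. We claim that the solution from rest of $M\ddot\vartheta+D\dot\vartheta+L\vartheta=w$ satisfies
$$\|\vartheta\|_\mu+\|\dot\vartheta\|_\mu\lesssim\|w\|_\mu. \tag{8}$$

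We use exponential conjugation, as in [15]. Let $E=\operatorname{diag}_j(e^{-\mu\delta_{ij}})$. Since $|\delta_{ij}-\delta_{il}|\le1$ on lines, the symmetric part of $ELE^{-1}$ differs from $L$ by at most $\kappa(\cosh\mu-1)\le\kappa\mu^2$ in norm. Its skew part has norm at most $\kappa\sinh\mu\le2\kappa\mu$. For $s=\mu+\mathrm i\xi$ and a unit vector $x\in\mathbb C^n$, the number $\psi=x^*(Ms^2+Ds+ELE^{-1})x$ therefore satisfies
$$\operatorname{Re}\psi\ge\mu/\kappa-\kappa\xi^2-\kappa\mu^2,\qquad|\operatorname{Im}\psi|\ge|\xi|/\kappa-2\kappa\mu .$$
If $|\xi|\ge4\kappa^2\mu$, then $|\operatorname{Im}\psi|\ge|\xi|/(2\kappa)$. Otherwise $\operatorname{Re}\psi\ge\mu/(2\kappa)$. Hence $\|(Ms^2+Ds+ELE^{-1})^{-1}\|\lesssim1/|s|$. Extending $w$ by zero and applying Plancherel's theorem on $\operatorname{Re}s=\mu$ proves (8).

*Step 2: Splitting the step between the two noise channels.* If $\sigma=0$, set $(P^0,\nu^0)=(\mathbf 1,0)$. Otherwise set
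$$\nu^0(t)=\frac{\sigma^2d}{b^2+\sigma^2d^2}\min(t,1)\,\mathbf 1,\qquad P^0=\mathbf 1-M\dot\nu^0-D\nu^0 .$$
Since $L\mathbf 1=0$, we have $GP^0+\nu^0=G\mathbf 1$. This input thus produces the same measurements and the same control $p^\circ$ as the uniform step. Denote its angles by $\theta^0$.

The integrand of $\|(P^0,\nu^0)\|_*^2$ at bus $j$ is $O(1)$, and it equals $\beta_j^{-2}$ for $t>1$. Therefore
$$\|((1-\chi)P^0,(1-\chi)\nu^0)\|_*^2\le U_i(T)+O(V_i(T)). \tag{9}$$

*Step 3: Removing the input outside the cone.* Fix a smooth $F:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Put $f_j(t)=F(z_j(t))$. Solve, from rest,
$$M\ddot\vartheta+D\dot\vartheta+L\vartheta=u-\chi P^0,\qquad u=-C\big(\partial_t(f\vartheta)-\chi\nu^0\big).$$
This is a linear Volterra equation for $u$ with a bounded kernel, so Picard iteration gives a unique bounded solution. Since $f$, $\dot f$ and $\chi$ vanish on $\Omega$, so does $u$.

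Substitution into (1), using $f\chi=f$, shows that $\theta'=\theta^0+f\vartheta$ and $p'=p^\circ+u$ form the closed-loop response to
$$\nu'=(1-\chi)\nu^0,\qquad P'=(1-f)(P^0-u)+\Gamma,$$
where
$$\Gamma_j=m_j(\ddot f_j\vartheta_j+2\dot f_j\dot\vartheta_j)+d_j\dot f_j\vartheta_j+\sum_la_{jl}(f_j-f_l)\vartheta_l .$$
As $(i,T)\in\Omega$, we have $p_i'(T)=p_i^\circ(T)$.

The term $\Gamma$ involves $\vartheta$ and $\dot\vartheta$ only at points where $z\le2$. Thus (8) gives $\|\Gamma\|\lesssim\|u\|_\mu+\|\chi\|_\mu$. The signal $(1-f)(P^0-u)-(1-\chi)P^0$ is supported where $0<z\le1$ and obeys the same bound. Writing $W=\|(P',\nu')\|_*$ and using (9), we obtain
$$W\le\sqrt{U_i(T)}+O\big(\sqrt{V_i(T)}+\|\chi\|_\mu+\|u\|_\mu\big). \tag{10}$$

*Step 4: Charging the correction to the cost.* Let $e_{ij}=e^{-2\mu(\delta_{ij}-T)_+}$. Then $\int_0^T\chi_je^{-2\mu z_j}dt\lesssim e_{ij}$.

For an integer $r\ge0$, at most $\kappa^rV_j(T)$ buses $i$ satisfy $\delta_{ij}\le2^rT$, and each of them satisfies $V_j(T)\le\kappa^{r+1}V_i(T)$. Summing over dyadic shells gives
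$$\sum_je_{ij}\lesssim V_i(T),\qquad\sum_i\frac{e_{ij}}{V_i(T)}\lesssim1. \tag{11}$$
In particular $\|\chi\|_\mu^2\lesssim V_i(T)$.

Put $x_i=\sum_je_{ij}v_j$. Since $u=\chi(p'-p^\circ)$, inequality (7) and the bound on $p^\circ$ give $\|u\|_\mu\lesssim W\sqrt{x_i}+\sqrt{V_i(T)}$. By (6) and (10), for some $c_1=c_1(\kappa)$,
$$W(1-c_1\sqrt{x_i})\le(1+c_1T^{-1/2})\sqrt{U_i(T)} .$$
Also $|p_i^\circ(T)|\le\sqrt{v_i}\,W$ by (7). We now use $(1-x)_+^2/(1+y)^2\ge1-2x-2y$ for $x,y\ge0$, and $\sqrt{x_i}\le T^{-1/2}+T^{1/2}x_i$. This yields
$$v_i\ge\frac{p_i^\circ(T)^2}{U_i(T)}\big(1-4c_1T^{-1/2}-2c_1T^{1/2}x_i\big).$$
Multiply by $k_i$ and sum over $i$. By (6) and (11), $\sum_ix_i/U_i(T)\lesssim J/T$. The terms containing $x_i$ therefore total $O(T^{-1/2}J)$, and moving them to the left proves (4). $\square$

### Proof of Theorem III.1

The lower bound follows from (2) and (4). For the upper bound we design a matrix step response and realize it by internal model control [16]. Set
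$$\gamma=T^{-1/4},\quad\ell=\lceil T^{3/4}\rceil,\quad T_1=T-2\ell-1,\quad R_1=\max\{T_1,\max_{i,j}\delta_{ij}\}.$$
Take $T_0$ large enough that $T_1\ge T/2\ge2$. Let $u_i(R)$ be the row vector with entries $(R-\delta_{ij})_+/\beta_j^2$, whose sum is $U_i(R)$.

*Step 1: The target response.* Define a continuous matrix function $Z(t)$, equal to zero for $t\le0$, whose rows pass through three stages:

1. On $[0,T_1]$, $Z_i(t)=(1-\varepsilon)u_i(t)/U_i(T_1)$.
2. Next, $Z_i=(1-\varepsilon)u_i(R)/U_i(R)$, where $R$ increases from $T_1$ to $R_1$ at rate $\gamma$.
3. Finally, $Z_i$ moves linearly to $\mathbf 1^\top/n$ in time $T/\gamma$ and stays there.

Then $Z_{ij}(t)=0$ for $t\le\delta_{ij}$. The row sums lie in $[0,1]$ and are at least $1-\varepsilon$ for $t\ge T_1$. We claim that
$$\int\sum_j\beta_j^2\dot Z_{ij}^2\,dt\le\frac{(1-\varepsilon)^2+O(\gamma)}{U_i(T)}. \tag{12}$$
Stage 1 contributes exactly $(1-\varepsilon)^2/U_i(T_1)$, and $U_i(T)-U_i(T_1)\lesssim\ell V_i(T)\lesssim\gamma U_i(T)$. By (6),
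$$\big|\partial_R\big(u_i(R)/U_i(R)\big)\big|^2\lesssim\frac1{R^2V_i(R)}$$
almost everywhere, so stage 2 contributes $O(\gamma/U_i(T))$. Stage 3 does too, since both of its endpoints have squared norm $O(1/V_i(T))$. This proves (12).

If $\sigma>0$, all $\beta_j$ agree. The entries of $u_i(R)$ then change by $O(1)$ across a line, and only across lines that meet $\mathcal B_i(R)$. Hence $u_i(R)Lu_i(R)^\top\lesssim V_i(R)$. Integrating over the three stages and using $L\mathbf 1=0$ gives
$$\int Z_iLZ_i^\top dt\lesssim\frac1{\gamma\,U_i(T)} . \tag{13}$$

*Step 2: Smoothing and realization.* Let $S=I-L/(2\kappa)$ if $\sigma>0$, and $S=I$ otherwise. Then $0\preceq S\preceq I$ and $S\mathbf 1=\mathbf 1$. Define
$$X(t)=\operatorname{diag}(g)\,\frac1\ell\int_{\ell+1}^{2\ell+1}Z(t-r)\,dr\;S^\ell,$$
$$Q_1=\dot X,\qquad Q_2=\ddot XM+\dot XD+XL .$$
By Assumption 2, $X_{ij}(t)=0$ for $t\le\delta_{ij}+1$. The $(i,j)$ entries of $Q_1$ and $Q_2$ therefore vanish for $t<\delta_{ij}$. Both kernels are bounded. They have compact support because $X(t)=g\mathbf 1^\top/n$ for large $t$. The controller is
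$$p=Q_1*p-Q_2*y .$$
Its kernel $\sum_{r\ge0}Q_1^{*r}*Q_2$ converges locally uniformly, and it is admissible by the triangle inequality.

In the Laplace domain $Q_2=Q_1Y$, so the closed loop is
$$p=-Q_1*P-Q_2*\nu,\qquad\omega=G(P+p).$$
These maps are stable. For constant $P$ we get $p(t)=-X(t)P\to p_{\rm opt}$, and hence $\omega\to0$. Condition (2) follows from the row sums of $Z$.

*Step 3: The cost.* If $\sigma=0$, then $v_i=\|\dot X_iB\|^2\le g_i^2\|\dot Z_iB\|^2$, and (12) applies directly.

If $\sigma>0$, then $\|\dot X_i\|\le g_i\|\dot Z_i\|$ and $\|\ddot X_i\|\le2g_i\|\dot Z_i\|/\ell$. Since $\lambda(1-\lambda/(2\kappa))^{2\ell}\lesssim1/\ell$ on $[0,2\kappa]$, (13) gives
$$\|X_iL\|^2\lesssim\frac1{\ell\gamma\,U_i(T)}\le\frac{\gamma^2}{U_i(T)} .$$
Consequently
$$v_i=b^2\|\dot X_i\|^2+\sigma^2\|\ddot X_iM+d\dot X_i+X_iL\|^2\le g_i^2(b^2+\sigma^2d^2)\|\dot Z_i\|^2+\frac{O(\gamma)}{U_i(T)} .$$
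In both cases (12) yields $v_i\le(1+O(\gamma))(1-\varepsilon)^2g_i^2/U_i(T)$. Multiplying by $k_i$ and summing completes the proof. $\square$

### Proof of Theorem IV.1

Work in $L^2([0,2T];\mathbb R^n)$. Let $\phi_i$ equal $T^{-1/2}$ at bus $i$ on $[T,2T]$, and zero elsewhere. These signals are orthonormal, and $|\langle\phi_i,p^\circ\rangle|\ge\sqrt T/2$.

*A common estimate.* Let $\mathcal A$ be a bounded operator, $w^\circ$ a signal with $\mathcal Aw^\circ=-p^\circ$, and $\psi_i=\mathcal A^*\phi_i$. Suppose that nonnegative quadratic forms $E_j$ and constants $c_2,R$ satisfy, for all $w,i,j$,
$$\sum_lE_l(w)\le c_2\|w\|^2,\qquad E_j(w^\circ)\le c_2T,\qquad\langle\psi_i,w\rangle^2\le\|\psi_i\|^2\sum_{l\in\mathcal B_i(R)}E_l(w). \tag{14}$$
Taking $w=w^\circ$ gives $\|\psi_i\|^2\ge1/(4c_2V_i(R))$. Choose $t_i\in(0,1]$ with $t_i^2\|\psi_i\|^2=1/(4c_2V_i(2R))$, and define $\Psi x=\sum_it_ix_i\phi_i$ for $x\in\mathbb R^n$.

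If $i\in\mathcal B_l(R)$, then $V_i(2R)\ge V_l(R)$. Hence
$$\sum_it_i^2\langle\psi_i,w\rangle^2\le\frac1{4c_2}\sum_lE_l(w)\sum_{i\in\mathcal B_l(R)}\frac1{V_i(2R)}\le\frac{\|w\|^2}4 .$$
With $\|\cdot\|_{HS}$ denoting the Hilbert–Schmidt norm, we have shown that
$$\|\Psi\|\le1,\qquad\|\mathcal A^*\Psi\|\le\tfrac12,\qquad\|\mathcal A^*\Psi\|_{HS}^2=\frac{N(2R)}{4c_2}.$$
Now suppose that $(I+\mathcal A\mathcal G)H=\mathcal A$ with $\|\mathcal G\|\le1$. Then $\mathcal A^*\Psi=H^*(\Psi+\mathcal G^*\mathcal A^*\Psi)$, so
$$\|H\|_{HS}^2\ge N(2R)/(9c_2). \tag{15}$$
For a convolution operator on $[0,2T]$, the squared Hilbert–Schmidt norm is at most $2T$ times the squared $\mathcal H_2$ norm. It remains to verify (14) in each case.

*(i)* Take $\mathcal A=C/d$, $\mathcal G=dG$, $w^\circ=d\omega^\circ$, $E_j(w)=\|w_j\|^2$ and $R=2T$. Since $\psi_i$ is supported on $\mathcal B_i(2T)$, (14) holds with $c_2=8$. The closed-loop map from $\nu$ to $p$ is $-dH$, so (15) proves the claim.

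*(ii)* Take $\mathcal A=CG$, $\mathcal G=I$ and $w^\circ=\mathbf 1+p^\circ$. The closed-loop map from $P$ to $p$ is $-H$. Let $R_0=\bar ahT/d$ and $R=2T+R_0+h$. For an injection $w$, let $\vartheta=\int_0^tGw$ be the open-loop angles, and put
$$E_j(w)=2\|w_j\|^2+2(d/T)^2\|\vartheta_j\|^2 .$$
We have $\|\vartheta\|\le2T\|w\|/d$, $|w_j^\circ|\le4$ and $|\vartheta_j^\circ|\le4T/d$. The first two conditions of (14) therefore hold with $c_2=128$.

For the third, set $f_j=(1-(\delta_{ij}-2T)_+/R_0)_+$. The injection
$$w_j'=f_jw_j+\sum_la_{jl}(f_j-f_l)\vartheta_l$$
produces the angles $f\vartheta$. These agree with $\vartheta$ on $\mathcal B_i(2T)$, so $\langle\psi_i,w\rangle=\langle\psi_i,w'\rangle$. On lines, $|f_j-f_l|\le d/(\bar aT)$, and this difference vanishes unless $l\in\mathcal B_i(R)$. Hence $\|w'\|^2\le\sum_{l\in\mathcal B_i(R)}E_l(w)$. Thus (14) holds, and (15) proves the claim. $\square$

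### Proof of Proposition IV.2

Abbreviate $\mathcal B_i=\mathcal B_i(r)$ and $V_i=V_i(r)$. Let $c_{ij}=2/V_i+2/V_j$ if $\delta_{ij}\le2r$, and $c_{ij}=0$ otherwise. Among symmetric matrices with $0\le X_{ij}\le c_{ij}$ and row sums at most one, choose $X$ with the largest total sum. Put $u=\mathbf 1-X\mathbf 1$ and $\mathcal I=\{i:u_i>0\}$.

By maximality, $X_{ij}=c_{ij}$ for all $i,j\in\mathcal I$. For $i\in\mathcal I$, the row sum bound then gives $|\mathcal B_i\cap\mathcal I|<V_i/2$. Define
$$W_{ij}=\frac{u_i}{|\mathcal B_i\setminus\mathcal I|}\le\frac2{V_i}\qquad(i\in\mathcal I,\ j\in\mathcal B_i\setminus\mathcal I),$$
and $W_{ij}=0$ otherwise. Let $t=W^\top\mathbf 1$. If $t_j>0$, choose $i'\in\mathcal I\cap\mathcal B_j$. All buses in $\mathcal B_j$ are within $2r$ of $i'$, so
$$t_j\le\sum_{i\in\mathcal I\cap\mathcal B_j}\frac2{V_i}\le\sum_iX_{i'i}\le1 .$$
Thus
$$A=W+X(I-\operatorname{diag}t)+XW^\top$$
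is nonnegative and vanishes where $\delta_{ij}>3r$.

Its row sums are $u+X\mathbf 1=\mathbf 1$. Both $t$ and the columns of $W$ vanish on $\mathcal I$, while $X\mathbf 1$ equals one off $\mathcal I$. The column sums are therefore $t+(\mathbf 1-u-t)+u=\mathbf 1$.

Finally, $\|W\|_F^2\le2N(r)$, $\|X\|_F^2\le\sum_{i,j}X_{ij}c_{ij}\le4N(r)$, and $\|X\|\le1$. Hence $\|A\|_F^2\le(2+2\sqrt2)^2N(r)\le24N(r)$. $\square$

### Proof of Theorem IV.3

The matrix $AA^\top$ is doubly stochastic, satisfies $0\preceq AA^\top\preceq I$, and vanishes where $\delta_{ij}>\rho$. Hence (5) is admissible.

*Stability.* For $\operatorname{Re}s\ge0$ and $s\ne0$, the inequality $|1-e^{-ts}|\le t|s|$ gives
$$\operatorname{Re}\frac{e^{-\rho s}}{s+\alpha}\ge-\rho,\qquad\operatorname{Re}\frac{\zeta e^{-\Delta s}}s\ge-\rho .$$
The Hermitian part of $Y+C$ is therefore at least $d(1-2\rho/\tau)I$, and
$$\|(Y+C)^{-1}\|\le2/d. \tag{16}$$
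The matrix $\Lambda(s)=s(Y+C)$ is analytic on $\operatorname{Re}s\ge-\alpha/2$ and equals $Ms^2+O(|s|)$ there for large $|s|$. Also $\Lambda(0)=L+(d\zeta/\tau)\Pi\succ0$. It follows that $\Lambda$ is invertible on a half-plane $\operatorname{Re}s\ge-c_3$ with $c_3>0$.

Up to sign, the four closed-loop maps are
$$s\Lambda^{-1},\qquad\Lambda^{-1}sC,\qquad sC\Lambda^{-1},\qquad sC\Lambda^{-1}Y .$$
The third, from $P$ to $-p$, equals $\Pi$ at $s=0$. Since $\Pi L=0$, the fourth has a removable singularity there. All four are thus analytic and $O(1/|s|)$ on that half-plane, and the Paley–Wiener theorem shows that their impulse responses are integrable. Their values at zero give $\omega\to0$ and $p\to-\Pi P=p_{\rm opt}$.

*Settling time.* Now let Assumption 4 hold and $m/d\le\rho$. The step response is the same at every bus. The error $e=1+p_i^\circ$ has Laplace transform $1/(s(1+l))$, where
$$l=\frac1{\tau(1+ms/d)}\left(\frac{e^{-\rho s}}{s+\alpha}+\frac{\zeta e^{-\Delta s}}s\right).$$
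Let $l_0$ and $e_0$ be the corresponding functions with the delays and the inertia removed. The transform of $e_0$ is
$$\frac{s+\alpha}{s(s+\alpha)+(s+\zeta(s+\alpha))/\tau}.$$
The denominator is positive at $0$ and negative at $-\alpha$. Its roots $-\lambda_1,-\lambda_2$ thus satisfy $0<\lambda_1<\alpha<\lambda_2$, and their sum shows that $\lambda_2\ge1/\tau$. Hence
$$e_0(t)=xe^{-\lambda_1t}+(1-x)e^{-\lambda_2t},\qquad0<x=\frac{\alpha-\lambda_1}{\lambda_2-\lambda_1}\le\alpha\tau=\frac\varepsilon4 .$$
So $0\le e_0\le1$, and $e_0\le3\varepsilon/4$ for $t\ge T$. Since $e_0$ decreases from one to zero, the impulse response of $1/(1+l_0)$ has total variation two.

For $t_0\ge0$, the function $(1-e^{-t_0s}/(1+ms/d))/s$ has a nonnegative impulse response of mass $t_0+m/d$. The impulse response of $s/(s+\alpha)$ has total variation two. That of $l_0-l$ therefore has $L^1$ norm at most
$$\big(2(\rho+m/d)+\zeta(\Delta+m/d)\big)/\tau\le6\rho/\tau=\varepsilon/10 .$$
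A Neumann series in $(l_0-l)/(1+l_0)$ gives
$$\sup_t|e-e_0|\le\frac{\varepsilon/5}{1-\varepsilon/5}\le\frac\varepsilon4,$$
which proves (2). Since $d\omega_i^\circ$ is $e$ filtered by $1/(1+ms/d)$, we also get $d|\omega_i^\circ|\le2$.

*Cost.* The maps from $P$ and $\nu$ to $-p$ are
$$H_1=C(Y+C)^{-1},\qquad H_2=C-C(Y+C)^{-1}C=H_1Y .$$
Both commute with $\Pi$.

On $\mathbf 1^\perp$, the controller reduces to the first term $C_1$ of (5), and $\|C_1(\mathrm i\xi)\|\le4d/\varepsilon$. By (16), on this subspace,
$$\|H_1\|_F\le\frac2d\|C_1\|_F,\qquad\|H_2\|_F\le\Big(1+\frac8\varepsilon\Big)\|C_1\|_F .$$
Proposition IV.2 gives
$$\|C_1\|_{\mathcal H_2}^2=\frac{d^2\|AA^\top\|_F^2}{2\alpha\tau^2}\le\frac{48\,d^2N(\rho/6)}{\varepsilon\tau}.$$

On the span of $\mathbf 1$, all maps are scalar. For $|\xi|\le1/\tau$ we have $|Y|\le2d$, so (16) gives $|H_1|=|1-Y/(Y+C)|\le5$ and $|H_2|\le10d$. For $|\xi|\ge1/\tau$ we have $|C|\le2d/(\tau|\xi|)$, so $|H_1|\le4/(\tau|\xi|)$ and $|H_2|\le10d/(\tau|\xi|)$. This direction contributes at most an absolute constant times $k(b^2+\sigma^2d^2)/\tau$. Adding the two contributions and using $N\ge1$ completes the proof. $\square$
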